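# When Can a Constrained Markov Decision Process with Distinct Discount Factors Be Solved over Non-Randomized Policies for Almost Every Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite Markov decision processes with non-randomized policies, an objective discounted by $\beta$, and one constraint discounted by $\beta_d\ne\beta$. If $\beta>\beta_d$, a modified value iteration stops after finitely many steps with an exactly optimal, ultimately stationary policy, for all feasible thresholds outside a compact set of Hausdorff dimension less than one. If $\beta<\beta_d$ and both are rational, no such method exists: for every algorithm and every $\varepsilon>0$, there is a model with rational data in which the algorithm finds an optimal first action for at most a fraction $\varepsilon$ of the thresholds in $(0,1)$. In both cases the value function has derivative zero almost everywhere, and in the second it is a pure jump function. An example shows that the stopping rate and the dimension bound are attained.

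## 1 Introduction

This paper concerns the exact computation of optimal non-randomized policies for finite Markov decision processes (MDPs) with a discounted objective and one discounted constraint. Chen and Blankenship [4] derived optimality equations in which the constraint threshold is part of the state. Chen and Feinberg [5] proved that value iteration converges and recovered optimal policies from its limit. Their construction needs the exact limit, a function of a continuous threshold. It leaves open whether a finite computation can produce an optimal policy.

We answer this question for almost every threshold when the discount factor $\beta$ of the objective differs from the discount factor $\beta_d$ of the constraint. For distinct rational factors, an algorithm that solves every rational model for almost every feasible threshold exists if and only if $\beta>\beta_d$ (Theorems 4 and 6). In that case the thresholds that require more than $N$ iterations have measure $O((\beta_d/\beta)^N)$. In the other case every algorithm fails, in some model, on all but an arbitrarily small part of an interval of thresholds. This holds even if it may make errors and has to find only the first action.

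We also describe the value function, which was shown in [5] to be monotone and right-continuous. For $\beta>\beta_d$ it is locally constant outside a compact null set. For $\beta<\beta_d$ it is the sum of its jumps. Consequently, with distinct discount factors, randomization strictly improves the optimal cost at almost every threshold at which the constraint matters.

The closest earlier results are due to Feinberg and Shwartz. They obtained ultimately stationary optimal policies for sums of differently discounted costs [9], and for constrained problems when randomization is allowed [10]. Lemma 1 below is a quantitative form of their argument. For randomized policies, Chatterjee, Forejt and Wojtczak [3] proved decidability with several discount factors. The results for constrained problems rely on convexity, which is absent here, and they hold for either order of the discount factors.

For non-randomized policies, Feinberg [8] proved NP-hardness in the stationary case, and McMahan [13] gave approximation schemes. Undecidability is known for non-randomized strategies in multi-objective stochastic games [6]. Reductions of that kind tune the thresholds so that only a correct computation meets them. A random threshold cannot be tuned. We instead use its digits as random input to a verifier which the optimal policy is forced to execute. Repeated attempts to verify a computation also appear in the work of Condon and Lipton [7].

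The case $\beta=\beta_d$ is not settled here. For individual rational thresholds it contains the target discounted-sum problem [2], which remains open [1].

## 2 Model Description and a Truncation Inequality

We follow the notation of [5]. The state space $S$ and the nonempty action sets $A(y)$, $y\in S$, are finite, and $q(\cdot|y,u)$ is the transition law. The costs $c$ and $d$ are real-valued, and $\beta,\beta_d\in(0,1)$ are distinct. Let $G$ be the set of non-randomized history-dependent policies. Fix an initial state $x$, and put

$$J^g=E^g_x\sum_{n=0}^\infty\beta^nc(x_n,u_n),\qquad H^g=E^g_x\sum_{n=0}^\infty\beta_d^nd(x_n,u_n).$$

Both functions are continuous on $G$, which is compact in the product topology. Let $W=\min_gH^g$. For a feasible threshold $\kappa\ge W$, define

$$V(\kappa)=\min\{J^g\mid g\in G,\ H^g\le\kappa\}.$$

A policy attaining this minimum is optimal. The function $V$ is non-increasing, and it is right-continuous by compactness; see also [5, Lemma 4].

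Let $D=\max_gJ^g-\min_gJ^g$, and let $p$ be the smallest positive transition probability. Write $\beta_+$ and $\beta_-$ for the larger and the smaller discount factor, and put

$$\theta=\frac{\beta_-}{\beta_+},\qquad \alpha=\frac{\log(\beta_+p)}{\log(\beta_-p)}.$$

Both numbers lie in $(0,1)$. Lebesgue measure is denoted by $|\cdot|$.

For the rest of this section assume $\beta>\beta_d$. We use standard facts about unconstrained discounted MDPs [15, Chapter 6]. Let $J^*(y)$ be the unconstrained minimum of the objective from state $y$, and define

$$a(y,u)=c(y,u)+\beta\sum_{y'}q(y'|y,u)J^*(y')-J^*(y)\ge0 .$$

In the MDP restricted to the actions with $a(y,u)=0$, choose a non-randomized stationary policy $f$ that minimizes the constraint cost from every state. Denote that cost by $H^*(y)$, and define

$$b(y,u)=d(y,u)+\beta_d\sum_{y'}q(y'|y,u)H^*(y')-H^*(y).$$

Then $b(y,u)\ge0$ whenever $a(y,u)=0$. Hence there is $C>0$ such that $b\ge-Ca$ for all admissible pairs. Both $a$ and $b$ vanish when $u=f(y)$.

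Let $G_N$ consist of the policies in $G$ that follow $f$ from time $N$ on. These policies are ultimately stationary, and they yield finitely many pairs $(J^g,H^g)$. For $g\in G$, let $g^N\in G_N$ agree with $g$ before time $N$.

**Lemma 1** *If $\beta>\beta_d$, then for all $g\in G$ and $N\ge0$,*

$$J^g-J^{g^N}=E^g_x\sum_{n\ge N}\beta^na(x_n,u_n)\ge0,\qquad H^{g^N}-H^g\le C\theta^N\big(J^g-J^{g^N}\big).\tag{1}$$

*Proof* Telescoping gives, for every policy,

$$J^g=J^*(x)+E^g_x\sum_{n\ge0}\beta^na(x_n,u_n),\qquad H^g=H^*(x)+E^g_x\sum_{n\ge0}\beta_d^nb(x_n,u_n).$$

Passing from $g$ to $g^N$ deletes the terms with $n\ge N$. For these terms, $-\beta_d^nb\le C\theta^N\beta^na$. ∎

## 3 Value Iteration and the Value Function

For $\beta>\beta_d$, put $\lambda_N=\theta^{-N}/C$ and define

$$\overline V_N(\kappa)=\min\{J^g\mid g\in G_N,\ H^g\le\kappa\},\tag{2}$$

$$\underline V_N(\kappa)=\min\{J^g+\lambda_N(H^g-\kappa)^+\mid g\in G_N\},\tag{3}$$

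where $\min\emptyset=\infty$. These functions bound the value, and for most thresholds they coincide.

**Theorem 1** *Let $\beta>\beta_d$.*

*(a) $\underline V_N(\kappa)\le V(\kappa)\le\overline V_N(\kappa)$ for all $\kappa\ge W$.*

*(b) The set $B_N=\{\kappa\ge W\mid\underline V_N(\kappa)<\overline V_N(\kappa)\}$ satisfies $|B_N|\le CD\theta^N$.*

*(c) If $V$ is constant on $[\kappa,\kappa+t]$ and $\lambda_Nt>D$, then $\kappa\notin B_N$.*

*Proof* (a) The upper bound is immediate. If $g$ is optimal at $\kappa$, then (1) gives $\lambda_N(H^{g^N}-\kappa)^+\le J^g-J^{g^N}$. This proves the lower bound.

(b) The function $\underline V_N$ is continuous, piecewise linear and non-increasing. By (a), its values on $[W,\infty)$ lie between $\min J^g$ and $\max J^g$. If some minimizer in (3) satisfies $H^g\le\kappa$, then $\kappa\notin B_N$. So at a point of $B_N$ all minimizers satisfy $H^g>\kappa$, and $\underline V_N$ has slope $-\lambda_N$ near that point. Integration gives $\lambda_N|B_N|\le D$.

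(c) Let $g$ be a minimizer in (3). If $H^g>\kappa+t$, its penalized cost exceeds $\min_{g'} J^{g'}+D\ge V(\kappa)$. If $\kappa<H^g\le\kappa+t$, its penalized cost exceeds $J^g\ge V(\kappa+t)=V(\kappa)$. Both cases contradict (a). Hence $H^g\le\kappa$. ∎

Let $\Sigma$ be the set of $\kappa\ge W$ such that $V$ is not constant on any neighborhood of $\kappa$ in $[W,\infty)$. This set is compact.

**Theorem 2** *If $\beta>\beta_d$, then $\Sigma$ has finite $\alpha$-dimensional Hausdorff measure. In particular, $|\Sigma|=0$.*

*Proof* Only countably many points of $\Sigma$ are isolated in $\Sigma$ from the right. At each remaining point $\kappa$ we have $V(\kappa+t)<V(\kappa)$ for all $t>0$, so $V$ is injective on these points. The set $\mathcal J=\{J^g\mid g\in\bigcup_NG_N\}$ is countable. Therefore

$$\Sigma'=\{\kappa\in\Sigma\mid V(\kappa)\notin\mathcal J\}$$

differs from $\Sigma$ by a countable set.

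Let $\kappa\in\Sigma'$, and let $g$ be optimal at $\kappa$. Since $J^g\ne J^{g^N}$ for all $N$, formula (1) shows that $E^g_xa(x_N,u_N)>0$ for infinitely many $N$. Fix such an $N$. As $g$ is non-randomized, each possible history up to time $N$ has probability at least $p^N$. Thus

$$R:=J^g-J^{g^N}\ge a_0(\beta p)^N,$$

where $a_0$ is the smallest positive value of $a$. Put $r=C\theta^NR\le CD\theta^N$. By (1), $V(\kappa)-V(\kappa+r)\ge R$. The definition of $\alpha$ gives $\theta^\alpha=(\beta p)^{1-\alpha}$. Hence

$$r^\alpha=C^\alpha(\beta p)^{N(1-\alpha)}R^\alpha\le C^\alpha a_0^{\alpha-1}\big(V(\kappa)-V(\kappa+r)\big).\tag{4}$$

So every $\kappa\in\Sigma'$ is the left endpoint of arbitrarily short intervals $[\kappa,\kappa+r]$ satisfying (4).

Given $\eta>0$, choose one such interval of length less than $\eta$ for each $\kappa\in\Sigma'$. By the covering lemma [12, Theorem 2.1], there is a disjoint subfamily whose fivefold enlargements cover $\Sigma'$. The decreases of $V$ over disjoint intervals add up to at most $D$. The $\alpha$-th powers of the lengths of the enlarged intervals therefore add up to at most $(5C)^\alpha a_0^{\alpha-1}D$. This bound does not depend on $\eta$. ∎

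**Theorem 3** *If $\beta<\beta_d$, then the range of $V$ has finite $\alpha$-dimensional Hausdorff measure, and*

$$V(\kappa)=V(W)-\sum_{W<t\le\kappa}\big(V(t-)-V(t)\big),\qquad\kappa\ge W.\tag{5}$$

*At each jump of $V$ there is an ultimately stationary optimal policy.*

*Proof* Theorems 1 and 2 apply to the problem with the two costs interchanged. Let $\widetilde V(v)=\min\{H^g\mid J^g\le v\}$ be its value function and $\widetilde\Sigma$ its exceptional set. If $v=V(\kappa)>\min J^g$, then

$$\widetilde V(v)\le\kappa<\widetilde V(v')\quad\text{for }\min J^g\le v'<v.$$

Thus $v\in\widetilde\Sigma$, which proves the first claim.

The interval $[V(\kappa),V(W)]$ consists of values of $V$ and of the intervals $[V(t),V(t-)]$, $W<t\le\kappa$, whose interiors are disjoint. The values form a null set, so (5) follows.

If $t$ is a jump, then $\widetilde V=t$ on $[V(t),V(t-))$. Theorem 1(c) gives an ultimately stationary policy with $J^g\le V(t)$ and $H^g=t$. ∎

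**Corollary 1** *If $\beta\ne\beta_d$, then $V'=0$ almost everywhere. For almost every $\kappa>W$ with $V(\kappa)>\min J^g$, the optimal cost over randomized policies is strictly less than $V(\kappa)$.*

*Proof* The first claim follows from Theorems 2 and 3, since a monotone pure jump function has derivative zero almost everywhere.

The randomized value $V^r$ is convex, is at most $V$, and equals $\min J^g$ for large thresholds. Suppose $V^r(\kappa)=V(\kappa)>\min J^g$. By convexity there is $s>0$ such that $V(\kappa-t)\ge V^r(\kappa-t)\ge V(\kappa)+st$ for small $t>0$. So $V$ cannot have derivative zero at $\kappa$. ∎

*Remark 1* For nonnegative costs, [5, (20)] bounds the error of the ordinary $N$-horizon value by $V(\kappa)-V(\kappa+O(\beta_d^N))+O(\beta^N)$. By Corollary 1, this error is $O(\beta^N)+o(\beta_d^N)$ for almost every feasible $\kappa$.

## 4 Construction of Optimal Policies

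A model is *rational* if its costs, transition probabilities and discount factors are rational. An *algorithm* is a Turing machine that receives a rational model, including its initial state, and may compare the real number $\kappa$ with any rational number it computes.

**Theorem 4** *There is an algorithm with the following properties for every rational model with $\beta>\beta_d$ and every $\kappa\ge W$. If it stops, it returns an optimal ultimately stationary policy. It stops whenever $\kappa\notin\Sigma$. The thresholds for which it has not stopped by iteration $N$ have measure at most $CD(\beta_d/\beta)^N$.*

*Proof* Compute $J^*$, $H^*$, $f$ and a rational $C$ by policy iteration. Put $P_0(y)=\{(J^*(y),H^*(y))\}$. Let $P_{N+1}(y)$ consist of the pairs

$$\Big(c(y,u)+\beta\sum_{y'}q(y'|y,u)J_{y'},\ \ d(y,u)+\beta_d\sum_{y'}q(y'|y,u)H_{y'}\Big)$$

with $u\in A(y)$ and $(J_{y'},H_{y'})\in P_N(y')$ for all $y'$. This is the recursion of [4,5], written for pairs of costs and started from the costs of $f$. By induction, $P_N(x)=\{(J^g,H^g)\mid g\in G_N\}$, and the recursion supplies a policy for each pair.

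At iteration $N$, test whether (2) and (3) are equal. This takes finitely many comparisons of $\kappa$ with rationals. If they are equal, return a minimizer in (2). The claims follow from Theorem 1. ∎

*Remark 2* With exact real arithmetic, the same procedure works for real data.

## 5 Impossibility for the Opposite Order of the Discount Factors

Throughout this section, $\beta<\beta_d$ are fixed rationals. Let $Y$ be a finite set, and let a Turing machine enumerating a subset $Z\subseteq Y$ be given. We first describe a verifier, driven by random digits, which eventually confirms every element of $Z$ and never confirms any other element. We then build an MDP whose optimal policies execute this verifier.

### 5.1 The verifier

A *queue machine* has a finite state set $Q$, an initial state $s_0$, an alphabet $\Gamma=\{1,\dots,m\}$, and maps $\nu:Q\times\Gamma\to Q$ and $\omega:Q\times\Gamma\to\Gamma^4$, where $\omega(s_0,\cdot)$ is constant. Its run is the unique solution of

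$$e_{4i}e_{4i+1}e_{4i+2}e_{4i+3}=\omega(s_i,e_i),\qquad s_{i+1}=\nu(s_i,e_i),\qquad i\ge0.\tag{6}$$

Thus step $0$ creates the queue $e_1e_2e_3$, and each later step removes one letter and appends four.

A finite control with a queue simulates a Turing machine by cycling the tape through the queue. This idea goes back to Post; see [14]. At most four letters need be appended per step. To append exactly four, pad with a new letter which, when read, is replaced by four copies of itself and leaves the state unchanged. We can therefore construct a queue machine with states $s^z$, $z\in Y$, such that

$$s^z\text{ occurs in the run}\iff z\in Z.\tag{7}$$

The verifier consists of a finite controller and a collection of *marks*, initially empty. Each mark has a type, 1 or 2, and an integer *depth*. A mark of depth $0$ is *exposed*. Lemma 2 will show that at most one mark is exposed at a time.

The input is a sequence $\tau_0,\tau_1,\ldots\in\{0,1,2\}$. At step $n$, if a mark is exposed and $\tau_n\ge1$, that mark is removed and the controller receives the *signal* $\sigma_n=\tau_n-1$. Otherwise it receives $\sigma_n=\tau_n$. Hence:

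- a positive signal guarantees that no exposed mark remains;
- signal 2 guarantees that no mark was exposed.

The controller's state and the signal determine its next state and the kind of the step. The kind changes the depths as follows.

| Kind of step | Type 1 | Type 2 |
|---|---|---|
| write | $+1$ | $+2$ |
| reset | $0$ | $+1$ |
| read | $-2$ | $-1$ |

A write step may also create a pair of marks, one of each type. Both have depth 1 at the next step.

Signal 0 always causes a reset. Every reset returns the controller to its initial state, where a new *trial* begins. The controller stores a state of the queue machine, equal to $s_0$ at the start of each trial. While the signals are positive, a trial proceeds as follows.

*Writing.* The controller writes blocks of $m$ bits. Each bit takes four write steps. A pair of marks is created in the first of them exactly when the bit is 1. The first block, called the stop block, consists of ones. After each block, let $e$ be the number of signals equal to 2 in its last $m$ steps. If $e\ge1$, the next block encodes the letter $e$: it has a single zero, in position $e$ counted from its end. If $e=0$, reading begins.

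Number the written bits backwards as $y_1,y_2,\dots$, and number the blocks backwards as $0,1,\dots,\ell$. Block $\ell$ is the stop block. For $i<\ell$, let $e_i'$ be the letter of block $i$, so that $y_{mi+e'_i}=0$.

*Reading.* Number the subsequent steps $t=0,1,\dots$. They are read steps until a reset occurs. If $y_j=1$, its marks were created $4j$ steps before step $t=0$. Their depths at step $t$ are therefore

$$4j-2t\quad\text{and}\quad 8j-1-t.\tag{8}$$

They are exposed at $t=2j$ and $t=8j-1$, respectively. The controller thus meets a fast copy and a slow copy of the written bits. It interprets signal 2 at either of these times as a report that $y_j=0$. Such a report identifies the letter of the corresponding block.

Period $i$ consists of the steps $8mi+1,\dots,8m(i+1)$. It presents blocks $4i,\dots,4i+3$ of the fast copy and block $i$ of the slow copy. The controller applies two rules.

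1. At the last step of each fast block, it resets if that block has produced no report.
2. At the last step of period $i$, with stored state $s$, it resets unless all five letters have been identified and $e'_{4i}\cdots e'_{4i+3}=\omega(s,e_i')$. If the test succeeds, it replaces $s$ by $\nu(s,e'_i)$.

These operations require only finite memory.

**Lemma 2** *The following hold for every input sequence.*

*(a) All depths are nonnegative, marks of the same type have distinct depths, and at most one mark is exposed at each step.*

*(b) Every stored state occurs in the run (6).*

*(c) For each state occurring in the run, there is a fixed finite word over $\{0,1,2\}$ whose appearance anywhere in the input causes that state to be stored.*

*Proof* (a) Suppose the assertions hold at the start of a trial. A reset preserves them, because it decreases no depth and leaves no type 2 mark exposed.

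A write step occurs only after a positive signal, when all remaining marks have depth at least 1. It moves them to depth at least 2 and places any new marks at depth 1. So the assertions hold during writing.

Completed writing lasts $T=4m(\ell+1)$ steps. At reading step $t\le T/2$, marks left from earlier trials have depth at least $1+T-2t\ge1$. By (8), the type 1 marks of the current trial have even depths and are exposed at even times. Its type 2 marks are exposed at odd times. A read step is taken only when no exposed mark remains. Hence the assertions hold for $t\le T/2$.

The stop block cannot produce a report, and its fast copy ends at $t=T/2$. By rule 1 the trial ends no later than this step. This proves (a).

(b) A mark is removed only when it is exposed. Every report is therefore correct. By rule 2 and induction on $i$, passing periods $0,\dots,i$ implies that $e'_j=e_j$ for $j\le4i+3$ and that the stored state is $s_{i+1}$. The case $i=0$ uses the constancy of $\omega(s_0,\cdot)$.

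(c) The input 0 forces a reset, after which $s_0$ is stored. To obtain $s_{i+1}$, follow it by the input 2, which gives a positive signal at the first step of the new trial. No mark is exposed during the rest of the writing, so signals equal inputs. Choose these inputs so that the stop block is followed by the letters $e_{4i+3},\dots,e_0$ and reading then begins.

Continue with the input 2. The signal is 1 when a mark is exposed and 2 otherwise. Thus all letters are identified, and periods $0,\dots,i$ are passed. ∎

### 5.2 The decision process

Marks will be represented by different histories of one MDP. Here $\theta=\beta/\beta_d$. Choose an integer $h\ge1$ with $M:=\theta^{-h}\ge3$. Choose an integer $K_0\ge3(M\beta_d^{-h})^2$ such that $K_0M^{-j}/3$ is an integer for $j=-1,0,2$. For an integer $L>h$, put

$$K=K_0\lceil1/\beta_d\rceil^L,\qquad \xi=\theta^L/K<1/2 .$$

Since $\log K$ grows linearly in $L$, we can fix $L$ so that

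$$24M\theta^L(4+\log_MK)<1/2.\tag{9}$$

For $j\in\{-1,0,1,2\}$, an action has a *link of class $j$* to a state $y$ if, with probability

$$M^jK^{-1}\beta_d^{-(L+hj)}\le1/3,$$

it starts a deterministic cost-free path that reaches $y$ exactly $L+hj$ epochs after the action. Each action will have at most three links. The remaining probability goes to a cost-free absorbing state.

A history with time $k$ and probability $P$ has *objective weight* $\beta^kP$ and *constraint weight* $\beta_d^kP$. A link of class $j$ multiplies these weights by

$$\xi\quad\text{and}\quad M^j/K,\tag{10}$$

respectively. The first factor does not depend on the class, while the second does.

Apart from the path states and the absorbing state, the MDP has the following states.

*Control states.* These are the pairs $(z,r)$, where $z\in Y$ and $r$ is a controller state. For $\sigma\in\{0,1,2\}$, let $r'$ be the controller's successor of $r$ under signal $\sigma$. Let $j=-1$, $0$ or $2$ according as that step is a write, a reset or a read. The actions are the pairs $(\sigma,\delta)$ with integer $0\le\delta<KM^{-j}/3$. Their costs are

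$$d=\frac\sigma3+\frac{\delta M^j}{K},\qquad c=-(\sigma KM+\delta)+\mathbf 1\{r\text{ stores }s^z\}.\tag{11}$$

Such an action has a link of class $j$ to $(z,r')$. If the step creates a pair of marks, it also has a link of class 0 to each of the two mark states.

*Mark states.* There is one for each type $i=1,2$. The action *wait* costs nothing and has a link of class $i-1$ back to the same state. The action *remove* has $d=1/3$ and $c=-3KM$, and leads to absorption.

*Initial state.* Here $A(x)=Y$. Action $z$ costs nothing and leads with certainty to $(z,r_0)$, where $r_0$ is the initial controller state.

We count time from the arrival at $(z,r_0)$. Formally, this means multiplying all costs $c$ by $1/\beta$ and all costs $d$ by $1/\beta_d$. The model is rational, $d\ge0$, and $W=0$.

Fix a policy. A *node of level $n$* is a history of positive probability that ends in a control or mark state after $n$ links. Each level has exactly one control node; let $w_n$ be its constraint weight, so $w_0=1$. By (10), all nodes of level $n$ have objective weight $\xi^n$. A mark node has constraint weight $w_nM^k$ for some integer $k$, which we call its depth.

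The depth of a waiting mark changes by the class of its own link minus the class of the control link. These changes are those in the table of Section 5.1, and new marks have depth 1.

For $z\in Y$ and $\kappa\in(0,1)$, define a policy $g^{z,\kappa}$ with first action $z$, level by level. Let $\rho_nw_n$ be the part of $\kappa$ not spent before level $n$, so $\rho_0=\kappa$. Given $\rho_n\in[0,1)$, put $\tau_n=\lfloor3\rho_n\rfloor$ and execute one step of the verifier. That is, remove the exposed mark if there is one and $\tau_n\ge1$, and let all other marks wait. At the control node, choose $(\sigma_n,\delta_n)$, where $\sigma_n$ is the verifier's signal, $j$ is the resulting class, and

$$\delta_n=\lfloor KM^{-j}(\rho_n-\tau_n/3)\rfloor .$$

This action is admissible. The level spends $(\tau_n/3+\delta_nM^j/K)w_n$, and $w_{n+1}=w_nM^j/K$. Therefore

$$\rho_{n+1}=KM^{-j}(\rho_n-\tau_n/3)-\delta_n\in[0,1).\tag{12}$$

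In particular, $g^{z,\kappa}$ is feasible.

**Lemma 3** *For every $\kappa\in(0,1)$, the policy $g^{z,\kappa}$ minimizes $J^g$ among the feasible policies with first action $z$.*

*Proof* Let $g$ be feasible with first action $z$. Suppose it first differs from $g^{z,\kappa}$ at level $n$. Both policies have the same nodes at that level, and Lemma 2(a) applies to them. Since $d\ge0$, each policy spends at most $\rho_nw_n<w_n$ from level $n$ on.

First consider level $n$. Removing a mark of positive depth costs at least $w_nM/3\ge w_n$, which is infeasible. So the only decisions are whether to remove the exposed mark, if there is one, and which pair $(\sigma,\delta)$ to choose. Since $\delta<KM/3$, the objective ranks these decisions lexicographically: removal first, then larger $\sigma$, then larger $\delta$. The policy $g^{z,\kappa}$ makes the best choice that fits within $\rho_nw_n$. The values of $c$ are integers, so $g$ pays at least $\xi^n$ more at this level.

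Next consider level $n+t$, $t\ge1$, under either policy. A mark that had depth $k$ at level $n$ now has constraint weight at least $w_nM^kK^{-t}$. It can be removed only if $M^k<3K^t$, and hence only if $k<1+t\log_MK$. By Lemma 2(a), there are at most $2(2+t\log_MK)$ such marks. At most $2t$ further marks have been created.

Including the control node, at most $2t(4+\log_MK)$ nodes of this level have nonzero objective cost. Each has $|c|\le3KM$. As $\sum_{t\ge1}t\xi^t\le4\xi$, all levels after $n$ together contribute, in absolute value, at most

$$6KM(4+\log_MK)\,\xi^n\sum_{t\ge1}t\xi^t\le24M\theta^L(4+\log_MK)\,\xi^n<\xi^n/2,$$

by (9). This bound holds for both policies, so $J^g>J^{g^{z,\kappa}}$. ∎

**Theorem 5** *Let $\beta<\beta_d$ be rational. From a finite nonempty set $Y$ and a Turing machine enumerating $Z\subseteq Y$, one can effectively construct a rational model with these discount factors, with $A(x)=Y$ and $W=0$, that has the following property. If $Z\ne Y$, then for almost every $\kappa\in(0,1)$ the first actions of optimal policies are exactly the elements of $Y\setminus Z$.*

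*Proof* Use the model above. The sequence $(\tau_n)$ and the behavior of the verifier do not depend on $z$. By (11),

$$J^{g^{z,\kappa}}=F(\kappa)+\sum_{n\ge0}\xi^n\,\mathbf 1\{s^z\text{ is stored at step }n\},\tag{13}$$

where $F$ does not depend on $z$. If $z\notin Z$, the sum vanishes by (7) and Lemma 2(b).

Let $\kappa$ be uniformly distributed. Suppose $\rho_n$ is uniform on $[0,1)$ given $\tau_0,\dots,\tau_{n-1}$. Then $\tau_n$ is conditionally uniform on $\{0,1,2\}$. The digits $\tau_0,\dots,\tau_n$ determine $j$. Since $KM^{-j}/3$ is an integer, (12) shows that $\rho_{n+1}$ is uniform given these digits. By induction, the $\tau_n$ are independent and uniform.

Almost surely, therefore, every finite word appears among them. By (7) and Lemma 2(c), the sum in (13) is then positive for every $z\in Z$. Lemma 3 completes the proof. ∎

The last step is a diagonalization in measure, of a kind familiar in computability theory; compare [11]. It uses Kleene's recursion theorem [16], by which a Turing machine may be given access to its own program.

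**Theorem 6** *Let $\beta<\beta_d$ be rational. For every algorithm and every $\varepsilon>0$, there is a rational model with these discount factors and with $W=0$ for which*

$$\big|\{\kappa\in(0,1)\mid\text{the algorithm stops and returns the first action of an optimal policy}\}\big|\le\varepsilon .$$

*Proof* We may take $\varepsilon$ rational. Let $k=\lceil2/\varepsilon\rceil$ and $Y=\{0,1\}^k$. For a given model, the thresholds in $(0,1)$ at which the algorithm returns a given action within $t$ steps form a computable finite union of intervals with rational endpoints.

Define an enumerating machine as follows. It applies Theorem 5 to its own program and runs the algorithm on the resulting model. It maintains a binary word $v$, initially empty. At stage $t$, it computes the measure of the thresholds at which the algorithm returns, within $t$ steps, an element of $Y$ beginning with $v$. If this measure exceeds $\varepsilon$, it appends to $v$ a bit that retains at most half of the measure. It then enumerates into $Z$ all words in $Y$ that do not begin with the new $v$.

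Each extension discards thresholds of measure greater than $\varepsilon/2$, and the discarded sets are disjoint. So the length of $v$ stays below $k$, and an extension is always possible when required. Eventually $v$ stops changing. Then $Y\setminus Z$ is the nonempty set of words beginning with $v$.

Letting $t\to\infty$ shows that the algorithm returns such a word on a set of measure at most $\varepsilon$. By Theorem 5, these words are the optimal first actions for almost every $\kappa\in(0,1)$. ∎

*Remark 3* The model in Theorem 6 depends on the algorithm and on $\varepsilon$. The theorem concerns exact optimality. Feasible policies with any prescribed positive error can still be computed; see [5, Lemma 3] and [13].

## 6 Example

We show that the rate in Theorem 1 and the dimension in Theorem 2 are attained. A system has one working state and actions $u\in\{0,\dots,k-1\}$, $k\ge2$, with $c=-u$ and $d=u$. After each action it keeps working with probability $p$, where $p\le1/2$ or $p=1$. Otherwise it enters a cost-free absorbing state. Suppose $\beta p=1/k$ and $\beta_d<\beta$, and put $\gamma=\beta_dp<1/k$.

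A policy amounts to a sequence of digits $(u_n)$, and

$$J^g=-\sum_{n\ge0}u_nk^{-n},\qquad H^g=\sum_{n\ge0}u_n\gamma^n .$$

In the lexicographic order of the sequences, $H^g$ is strictly increasing and $J^g$ is non-increasing. Hence $V$ is a Cantor staircase, and $\Sigma$ is the Cantor set of all values $H^g$. Its Hausdorff dimension is $\log k/\log(1/\gamma)=\alpha$. For $p=1$, $\beta=1/2$ and $\beta_d=1/3$, this is the classical Cantor function, up to sign and scale.

Here $f$ always chooses $k-1$. The policies in $G_N$ correspond to the right endpoints of the $k^N$ basic intervals of generation $N$. Inside each such interval, $V$ lies strictly between its values at the endpoints, so no policy in $G_N$ is optimal there. Consequently,

$$|B_N|\ge k^N\gamma^N\frac{k-1}{1-\gamma}=\frac{k-1}{1-\gamma}\,\theta^N .$$

Finally, consider the maintenance problem of [5, Section 5], in which $\beta=0.7$, $\beta_d=0.8$, and the smallest positive transition probability is $0.1$. By Theorem 3, the value functions plotted there are pure jump functions. Their ranges have Hausdorff dimension at most $\log0.08/\log0.07<0.95$. If the two criteria are interchanged, each keeping its discount factor, Theorem 4 applies. It finds an exactly optimal policy by iteration $N$ outside a set of thresholds of measure $O((7/8)^N)$.
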